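\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aone}{$(\mathsf{A}_1)$}
\newcommand{\Atwo}{$(\mathsf{A}_2)$}
\DeclareMathOperator{\var}{var}

\title{Integral Formulations for Sweeping Processes\\ Without Selection Bounds or Prox-Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

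\begin{abstract}
We compare two notions of solution for the sweeping process in a Hilbert space: the differential-measure inclusion, and an integral inequality tested against continuous selections of the moving set. Garrido and Vilches proved that they agree for lower semicontinuous moving sets with connected, $\rho$-uniformly prox-regular values and a bounded selection-extension property. They asked whether the last property is needed.

We show that it is not. Connectedness can also be dropped when the jumps of the trajectory are shorter than $2\rho$, and this threshold is sharp. Prox-regularity itself can be replaced by equi-local connectedness, if the constant $\rho$ is replaced by a time-dependent weight. In this generality we determine exactly which trajectories the inequality is able to test.

We also compute the Br\'ezis--Ekeland--Nayroles-type residual in closed form. For prox-regular sets, the formula yields an error estimate of optimal order and a convergence theorem that requires no compactness.
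\end{abstract}

\section{Introduction}

Consider a real Hilbert space $\Hs$ and closed sets $C(t)\subset\Hs$, $t\in[0,T]$. Moreau's sweeping process \cite{Mo} describes a point that is pushed by the boundary of $C(t)$ and is otherwise at rest:
\[
\dot x(t)\in-N(C(t);x(t)),\qquad x(0)=x_0\in C(0).
\]
If the sets move irregularly, one looks for a trajectory of bounded variation and replaces $\dot x$ by a density of the differential measure $dx$. Well-posedness in this sense is known for large classes of convex \cite{Mo,MM} and uniformly prox-regular \cite{ET,KMR,RS} moving sets.

A second way to define solutions is to require that
\begin{equation}\label{eq:intro}
\int_{[0,T]}\langle y-x,dx\rangle+\frac1{2\rho}\int_{[0,T]}\|y-x\|^2\,d|dx|\ \ge\ 0
\end{equation}
for all continuous $y$ with $y(t)\in C(t)$. For convex bounded values, where the quadratic term is absent, the two notions were identified in \cite[Section~9]{GPV}. The closest result to ours is that of Garrido and Vilches \cite[Theorem~4.6]{GV}, who proved the equivalence under the following hypotheses.
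\begin{itemize}
\item[$(\mathsf H_1)$] The sets $C(t)$ are nonempty, closed, connected and $\rho$-uniformly prox-regular.
\item[$(\mathsf H_2)$] The map $C$ is lower semicontinuous.
\item[$(\mathsf H_3)$] Continuous selections defined on compact subsets of $[0,T]$, and lying in a given tube around a bounded selection, have continuous extensions to selections on $[0,T]$ with a common bound.
\end{itemize}
They showed that $(\mathsf H_3)$ does not follow from the other two \cite[Example~3.3]{GV}. In the remark after their theorem, they left open whether the equivalence can fail without it.

We prove that it cannot (Theorem~\ref{thm:prox}). Moreover, connectedness is needed only at a dense set of times, and not at all for trajectories whose jumps are shorter than $2\rho$. A single jump of length $2\rho$ can destroy the equivalence. For a fixed prox-regular set without isolated points, the equivalence holds for all trajectories if and only if the set is connected.

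These statements rest on our main result, Theorem~\ref{thm:main}, which does not assume prox-regularity. It applies to closed sets that are locally connected, locally uniformly in time. Examples are equi-uniformly subsmooth families and continuous translations of any closed, locally path-connected set. The constant $\rho$ in \eqref{eq:intro} is replaced by a positive weight, and we obtain an alternative. If $x$ belongs to the $L^2(|dx|)$-closure of the test functions, then $x$ is a solution exactly when the inequality holds for some weight. Otherwise the inequality holds for every small weight, whether or not $x$ is a solution. The theorem also allows lower semicontinuity to fail at countably many times, provided the test functions may be discontinuous at those times. It therefore applies to moving sets of bounded variation with arbitrary jumps, which $(\mathsf H_2)$ excludes.

The proof is based on a rule for interchanging an integral with an infimum over continuous selections. For convex values, such rules are due to Rockafellar \cite{Ro} and to Bouchitt\'e and Valadier \cite{BV}; see also \cite{GPV,Pe}, and \cite{PT} for c\`adl\`ag selections. Convexity allows selections to be glued by partitions of unity. Krej\v c\'i, Monteiro and Recupero \cite{KMR} use the quadratic term of \eqref{eq:intro} for prox-regular sets, but with regulated test functions, which can simply be concatenated. Neither operation is available here. Instead, we apply Michael's selection theorem \cite{Mi2} on a one-dimensional fan in the plane. This produces arbitrarily fast transitions between two selections, with a bound independent of their duration. The $L^2$-closure of the test functions is then decomposable, and we conclude with the classical argument of Hiai and Umegaki \cite{HU}. Completing the square in \eqref{eq:intro} is a device we take from \cite{GV}.

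Following the principles of Br\'ezis--Ekeland \cite{BE} and Nayroles \cite{Na}, the authors of \cite{GV} also study the infimum over $y$ of the left-hand side of \eqref{eq:intro}. We give an explicit formula for this residual and show that it controls the uniform distance to the solution.

Section~\ref{sec:prelim} gathers the tools we use. Section~\ref{sec:geom} describes the class of moving sets and proves the interchange rule. The equivalence theorems and the counterexamples are in Section~\ref{sec:equiv}. The residual is computed in Section~\ref{sec:BEN} and applied to approximate solutions in Section~\ref{sec:stab}.

\section{Notation and Preliminaries}\label{sec:prelim}

The space $\Hs$ need not be separable. We write $\B_r(z)$ for an open ball and $d(z;S)$ for the distance from $z$ to $S$. Measures are completed when necessary, and integrals without a domain are over $[0,T]$.

\subsection{Normal Cones}

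Let $S\subset\Hs$ be closed and $x\in S$. The \emph{proximal normal cone} $N^P(S;x)$ consists of the $\zeta$ for which there is $\sigma\ge0$ with $\langle\zeta,z-x\rangle\le\sigma\|z-x\|^2$ for all $z\in S$. The \emph{Fr\'echet normal cone} $N^F(S;x)$ consists of the $\zeta$ with $\langle\zeta,z-x\rangle\le o(\|z-x\|)$ as $z\to x$ in $S$. The \emph{limiting normal cone} $N^L(S;x)$ is the set of weak limits of sequences $\zeta_n\in N^P(S;x_n)$ with $x_n\to x$. All three depend only on the part of $S$ near $x$. We also recall that the points having a nearest point in $S$ are dense in $\Hs$. See \cite[Chapter~1]{CLSW} for these facts.

For $\|\zeta\|=1$ and $r>0$ we have
\begin{equation}\label{eq:square}
-r\langle\zeta,z-x\rangle+\tfrac12\|z-x\|^2=\tfrac12\bigl(\|z-(x+r\zeta)\|^2-r^2\bigr).
\end{equation}
Hence a unit vector $\zeta$ lies in $N^P(S;x)$ if and only if $d(x+r\zeta;S)=r$ for some $r>0$, and this equality then holds for all smaller $r$.

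\begin{lemma}\label{lem:cones}
Let $S$ be closed, $x\in S$ and $\|\zeta\|=1$.
\begin{itemize}
\item[(a)] If $\zeta\in N^F(S;x)$, then $d(x+r\zeta;S)/r\to1$ as $r\downarrow0$.
\item[(b)] If $d(x+r_n\zeta;S)/r_n\to1$ for some sequence $r_n\downarrow0$, then $\zeta\in N^L(S;x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $\eps>0$. For small $r$, each $z\in S$ with $\|z-x\|\le2r$ satisfies $\langle\zeta,z-x\rangle\le\eps\|z-x\|$, so the left-hand side of \eqref{eq:square} is at least $-\eps^2r^2/2$. For the other $z\in S$ it is nonnegative. Thus $(1-\eps^2)r^2\le d(x+r\zeta;S)^2\le r^2$.

(b) Choose $e_n\to0$ such that $x+r_n(\zeta/2+e_n)$ has a nearest point $z_n=x+r_nh_n$ in $S$. Comparing $z_n$ with $x$ gives $\|h_n\|^2\le\langle h_n,\zeta+2e_n\rangle$. So $(h_n)$ is bounded and $\|h_n\|^2\le\langle h_n,\zeta\rangle+o(1)$. By hypothesis $\|h_n-\zeta\|\ge1-o(1)$, that is, $2\langle h_n,\zeta\rangle\le\|h_n\|^2+o(1)$. It follows that $h_n\to0$. The vectors $\zeta+2e_n-2h_n\in N^P(S;z_n)$ therefore converge to $\zeta$, while $z_n\to x$.
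\end{proof}

\subsection{Prox-Regular and Subsmooth Sets}

Let $\rho\in\,]0,+\infty]$. A nonempty closed set $S$ is \emph{$\rho$-uniformly prox-regular} if
\begin{equation}\label{eq:prox}
\langle\zeta,z-x\rangle\le\frac{\|\zeta\|}{2\rho}\|z-x\|^2\qquad\text{for all }x,z\in S,\ \zeta\in N^P(S;x).
\end{equation}
The metric projection onto such a set is single-valued and continuous on $\{d(\cdot\,;S)<\rho\}$ \cite{PRT}. The following consequence is standard.

\begin{lemma}\label{lem:path}
Let $S$ be $\rho$-uniformly prox-regular. Any $p,q\in S$ with $\|p-q\|<2\rho$ are joined by a path in $S$ that stays within distance $\frac32\|p-q\|$ of $p$.
\end{lemma}

\begin{proof}
Every point of the segment from $p$ to $q$ is within $\|p-q\|/2<\rho$ of $S$. Project the segment onto $S$.
\end{proof}

A family of closed sets is \emph{equi-uniformly subsmooth} (cf.\ \cite{ADT}) if for each $\eps>0$ there is $\delta>0$ such that, for every member $S$,
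\begin{equation}\label{eq:subsmooth}
\langle\zeta,z-x\rangle\le\eps\|\zeta\|\,\|z-x\|\qquad\text{whenever }x,z\in S,\ \|z-x\|<\delta,\ \zeta\in N^P(S;x).
\end{equation}
Passing to weak limits in \eqref{eq:subsmooth} shows that $N^L\subset N^F$ for such sets.

\subsection{Set-Valued Maps and Michael's Theorem}

A set-valued map $F$ between metric spaces is \emph{lower semicontinuous} (lsc) at $\xi$ if $d(z;F(\xi'))\to0$ as $\xi'\to\xi$, for every $z\in F(\xi)$. A \emph{selection} is a function $f$ with $f(\xi)\in F(\xi)$ at every point of its domain. We use the case $n=0$ of \cite[Theorem~1.2]{Mi2}.

\begin{theorem}[Michael]\label{thm:michael}
Let $X$ be a metric space of covering dimension at most one, $A\subset X$ closed, $Y$ a complete metric space, and $F\colon X\rightrightarrows Y$ lsc with nonempty closed values. Suppose that for each $z\in\bigcup_\xi F(\xi)$ and each neighborhood $V$ of $z$ there is a neighborhood $W$ of $z$ such that, for all $\xi$, any two points of $F(\xi)\cap W$ are joined by a path in $F(\xi)\cap V$. Then every continuous selection of $F$ on $A$ extends to a continuous selection on an open set containing $A$.
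\end{theorem}

By the countable sum and subspace theorems \cite{En}, any subset of a countable union of closed segments in $\R^2$ has dimension at most one.

\subsection{Differential Measures}

Let $x\colon[0,T]\to\Hs$ be right-continuous and of bounded variation, and put $x(0-):=x(0)$. Its differential measure satisfies $dx([s,t])=x(t)-x(s-)$, and $\var(x)=|dx|([0,T])$. We always write
\[
dx=w\,|dx|,\qquad\|w\|=1\quad|dx|\text{-a.e.}
\]
If $dx=v\,\nu$ for a positive Radon measure $\nu$, then $|dx|=\|v\|\,\nu$ and $v=\|v\|w$ $\nu$-a.e. Moreover, for $\nu$-a.e.\ $t$, $v(t)$ is the limit of $dx(I_h)/\nu(I_h)$ as $h\downarrow0$, where $I_h=[t-h,t+h]\cap[0,T]$. Finally, the differential measure of $\|x\|^2$ has density $\langle x(t)+x(t-),v(t)\rangle$ with respect to $\nu$. See \cite{MM,MV}.

\section{Geometric Framework and Density of Test Trajectories}\label{sec:geom}

Fix an at most countable set $J\subset[0,T]$. The setting of \cite{GV} corresponds to $J=\emptyset$. We consider maps $C\colon[0,T]\rightrightarrows\Hs$ with the following properties.
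\begin{itemize}
\item[\Aone] The values of $C$ are nonempty, closed and \emph{equi-locally connected}: for all $t\in[0,T]$, $z\in C(t)$ and $\eps>0$ there is $\delta>0$ such that, if $|s-t|<\delta$, any two points of $C(s)\cap\B_\delta(z)$ are joined by a path in $C(s)\cap\B_\eps(z)$.
\item[\Atwo] The map $C$ is lsc at every point of $[0,T]\setminus J$.
\end{itemize}
For an interval $I\subset[0,T]$, let $\Sel_J(C;I)$ be the set of bounded selections of $C$ on $I$ that are continuous at each point of $I\setminus J$. The \emph{test trajectories} are the elements of $\Sel_J(C):=\Sel_J(C;[0,T])$. For $J=\emptyset$ they are exactly the continuous selections.

Test trajectories are Borel and have separable range. Under \Atwo, the function $d(z;C(\cdot))$ is upper semicontinuous outside $J$, hence Borel, for every $z\in\Hs$. Approximation by simple functions shows that $d(a(\cdot);C(\cdot))$ is measurable for every strongly measurable $a$.

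\begin{proposition}\label{prop:examples}
A map with nonempty closed values satisfies \Aone\ in each of the following cases.
\begin{itemize}
\item[(i)] Its values are $\rho$-uniformly prox-regular.
\item[(ii)] Its values are equi-uniformly subsmooth.
\item[(iii)] $C(t)=\Phi_t(Z)$, where $Z\subset\Hs$ is closed and locally path-connected, and $(t,z)\mapsto(t,\Phi_t(z))$ is a homeomorphism of $[0,T]\times\Hs$.
\end{itemize}
\end{proposition}

\begin{proof}
Case (i) follows from Lemma~\ref{lem:path}. In case (iii), \Aone\ holds for the constant map $Z$ and is preserved by the homeomorphism.

In case (ii), let $\delta$ correspond to $\eps=1/8$ in \eqref{eq:subsmooth}. Let $S$ be a value of $C$, let $p,q\in S$ with $0<\ell:=\|p-q\|<\delta/2$, and put $u=(p+q)/2$. Choose $u'$ with $\|u'-u\|\le\ell/20$ and with a nearest point $m\in S$. Then $\zeta:=u'-m\in N^P(S;m)$, and both $\|p-m\|$ and $\|q-m\|$ are at most $11\ell/10$. Averaging \eqref{eq:subsmooth} for $z=p$ and $z=q$ gives $\langle\zeta,u-m\rangle\le\frac{11}{80}\ell\|\zeta\|$. Hence $\|\zeta\|\le\frac{15}{80}\ell$ and $\|u-m\|\le\ell/4$. Thus $m$ is within $3\ell/4$ of both $p$ and $q$.

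Iterating, we obtain a map from the dyadic rationals of $[0,1]$ into $S$ that sends neighbors of generation $n$ to points at distance at most $(3/4)^n\ell$. It is uniformly continuous, so it extends to a path in $S$ from $p$ to $q$. This path stays within $\sum_{n\ge1}(3/4)^n\ell=3\ell$ of $p$.
\end{proof}

By \Aone\ with $s=t$, the path components of $C(t)$ are relatively open. They therefore coincide with its connected components and are closed. Given a selection $y$ of $C$, we denote by $C_y(t)$ the component of $C(t)$ containing $y(t)$.

\begin{lemma}\label{lem:component}
Assume \Aone\ and \Atwo, and let $y$ be a selection of $C$. Then $C_y$ satisfies \Aone, and it is lsc at each $t\notin J$ where $y$ is continuous. If the values of $C$ are $\rho$-uniformly prox-regular, then $C_y$ is lsc at each $t\notin J$ with $\limsup_{s\to t}\|y(s)-y(t)\|<2\rho$.
\end{lemma}

\begin{proof}
A path in $C(s)$ that starts in $C_y(s)$ remains there, which gives \Aone. Fix $t\notin J$ and consider the closed set
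\[
P:=\{z\in C(t): d(z;C_y(s))\to0\text{ as }s\to t\}.
\]
Let $z\in P$ and take $\delta$ from \Aone\ with $\eps=1$. For $s$ near $t$, the set $C_y(s)$ meets $\B_\delta(z)$, so it contains $C(s)\cap\B_\delta(z)$. Since $C$ is lsc at $t$, we get $C(t)\cap\B_\delta(z)\subset P$. Thus $P$ is also relatively open in $C(t)$, and it suffices to show that $y(t)\in P$.

This is clear if $y$ is continuous at $t$. In the prox-regular case, choose $z_s\in C(s)$ with $z_s\to y(t)$. For $s$ near $t$ we have $\|z_s-y(s)\|<2\rho$, so $z_s\in C_y(s)$ by Lemma~\ref{lem:path}.
\end{proof}

The next lemma takes the place of $(\mathsf H_3)$. Its bound may depend on the two selections and on the time $t$, but not on the duration of the transition.

\begin{lemma}\label{lem:switch}
Assume \Aone\ and \Atwo. Let $0\le t<t'\le T$, suppose that $C(t)$ is connected, and let $y_0,y_1\in\Sel_J(C;[t,t'])$. Then there are times $t_n\in\,]t,t']$ with $t_n\to t$ and a uniformly bounded sequence $z_n\in\Sel_J(C;[t,t'])$ such that
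\[
z_n(t)=y_0(t),\qquad z_n=y_1\ \text{ on }[t_n,t'].
\]
\end{lemma}

\begin{proof}
If some sequence $s_n\in J\cap[t,t'[$ tends to $t$, take $z_n=y_0$ on $[t,s_n]$ and $z_n=y_1$ on $]s_n,t']$.

Otherwise there is $h>0$ with $[t,t+h]\subset[t,t']\setminus J$. Put $t_n=t+h/n$, let $L_n\subset\R^2$ be the segment from $(t,0)$ to $(t_n,1)$, and set
\[
A:=\bigl(\{t\}\times[0,1]\bigr)\cup\bigl([t,t+h]\times\{1\}\bigr),\qquad X:=A\cup\bigcup_{n\ge1}L_n .
\]
The space $X$ has dimension one. By \Aone\ and \Atwo, the map
\begin{equation}\label{eq:F}
F(s,\theta):=\{s\}\times C(s)\subset\R\times\Hs
\end{equation}
satisfies the hypotheses of Theorem~\ref{thm:michael} on $X$.

Choose a path $\gamma$ in $C(t)$ from $y_0(t)$ to $y_1(t)$. Define a continuous function on $A$ by $f(t,\theta)=\gamma(\theta)$ and $f(s,1)=y_1(s)$. By Theorem~\ref{thm:michael}, $f$ extends continuously to an open set $U$ of $X$ containing $A$, with $f(s,\theta)\in C(s)$. As $A$ is compact, we may shrink $U$ so that $f$ is bounded on $U$. Since $L_n$ lies within $h/n$ of $A$, we have $L_n\subset U$ for large $n$. For these $n$, put
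\[
z_n(s):=f\bigl(s,n(s-t)/h\bigr)\ \text{ on }[t,t_n],\qquad z_n:=y_1\ \text{ on }[t_n,t'].\qedhere
\]
\end{proof}

If $y_0$ is also defined before $t$, and $y_1$ after $t'$, we can concatenate $y_0$, $z_n$ and $y_1$ without creating discontinuities outside $J$. We call this \emph{switching from $y_0$ to $y_1$ at $t$}.

\begin{theorem}\label{thm:density}
Assume \Aone\ and \Atwo, and that $C(t)$ is connected for all $t$ in a dense set $G\subset[0,T]$. If $J\ne\emptyset$, assume also that $\Sel_J(C)\ne\emptyset$. Then, for every finite positive Borel measure $\mu$ on $[0,T]$ and every $a\in L^2_\mu([0,T];\Hs)$,
\begin{equation}\label{eq:interchange}
\inf_{y\in\Sel_J(C)}\int\|y(t)-a(t)\|^2\,d\mu(t)=\int d(a(t);C(t))^2\,d\mu(t).
\end{equation}
In particular, the test trajectories are dense among the $L^2_\mu$ selections of $C$.
\end{theorem}

\begin{proof}
We may assume that $a$ is Borel, with range in the closure of a countable set $E\subset\Hs$.

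\medskip\noindent\textbf{Claim 1:} \emph{For all $t\in[0,T]$ and $z\in C(t)$ there is $y\in\Sel_J(C)$ with $y(t)=z$.}

\noindent\emph{Proof of Claim 1.} We first construct a local selection when $t\notin J$. Enumerate $J$ without repetition as $(s_k)$, and put $\theta(s_k)=1/k$ and $\theta=0$ outside $J$. The function $\theta$ is continuous at each point outside $J$. Its graph $X$ has dimension at most one, and the points $(s_k,1/k)$ are isolated in $X$. Hence the map \eqref{eq:F} is lsc on $X$. Apply Theorem~\ref{thm:michael} with $A=\{(t,0)\}$ and compose with $s\mapsto(s,\theta(s))$. We get a selection $u$ near $t$, continuous outside $J$, with $u(t)=z$. Being continuous at $t$, it belongs to $\Sel_J(C;I)$ for some compact interval $I$ that is a neighborhood of $t$ in $[0,T]$.

Next we check that $\Sel_J(C)\ne\emptyset$ when $J=\emptyset$. Let $b$ be the supremum of those $\beta$ for which $C$ has a continuous selection on $[0,\beta]$. A local selection at $0$ shows that $b>0$. Take a local selection on a neighborhood $[\alpha,\beta']$ of $b$, and a selection on $[0,\beta]$ with $\beta>\alpha$. Switching from the latter to the former at a time of $G\,\cap\,]\alpha,\beta[$ gives a selection on $[0,\beta']$. So $\beta'\le b$, which forces $\beta'=T$.

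Now fix $y_0\in\Sel_J(C)$. If $t\in J$, change the value of $y_0$ at $t$ to $z$. If $t\notin J$, take $u$ and $I$ as above. Switch from $y_0$ to $u$ at a time of $G\cap I$ before $t$, completing the transition before $t$. Then switch back to $y_0$ at a time of $G$ interior to $I$ and after $t$. The first step is omitted if $t=0$, and the second if $t=T$.

\medskip\noindent\textbf{Claim 2:} \emph{There is a sequence $(y_k)$ in $\Sel_J(C)$ with $d(a(t);C(t))=\inf_k\|y_k(t)-a(t)\|$ for all $t$.}

\noindent\emph{Proof of Claim 2.} Let $e\in E$ and let $q>0$ be rational. By Claim 1, the set $\{t:d(e;C(t))<q\}$ is the union of the sets $\{t:\|y(t)-e\|<q\}$ over $y\in\Sel_J(C)$. Their traces on $[0,T]\setminus J$ are relatively open, and $J$ is countable. By the Lindel\"of property, countably many of them have the same union. Collecting these selections for all $(e,q)$, we obtain $d(e;C(t))=\inf_k\|y_k(t)-e\|$ for all $t$ and all $e\in E$. Both sides are $1$-Lipschitz in $e$, so the identity extends to the closure of $E$.

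\medskip\noindent\textbf{Claim 3:} \emph{Let $\mathcal K$ be the closure of $\Sel_J(C)$ in $L^2_\mu$. For all $f,g\in\mathcal K$ and every Borel set $B$, the function $[f,g]_B:=\mathbf 1_Bf+\mathbf 1_{[0,T]\setminus B}\,g$ belongs to $\mathcal K$.}

\noindent\emph{Proof of Claim 3.} Let $\mathcal B$ be the family of Borel sets $B$ for which this holds for all $f,g\in\mathcal K$. It contains $[0,T]$ and is stable under complements. It is stable under finite unions because $[f,g]_{B\cup B'}=[f,[f,g]_{B'}]_B$, and under increasing unions by dominated convergence. So $\mathcal B$ is a $\sigma$-algebra.

Let $t\in G$ with $t<T$, and let $f,g\in\Sel_J(C)$. Switching from $f$ to $g$ at $t$ gives a uniformly bounded sequence in $\Sel_J(C)$ whose $n$-th term equals $[f,g]_{[0,t]}$ outside $]t,t_n[$. Since $\mu(]t,t_n[)\to0$, we get $[f,g]_{[0,t]}\in\mathcal K$. By continuity, the same is true for $f,g\in\mathcal K$. Thus $\mathcal B$ contains these intervals $[0,t]$, and they generate the Borel sets.

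\medskip
To conclude, let $f_1=y_1$ and $f_{k+1}=[y_{k+1},f_k]_{B_k}$, where $B_k=\{\|y_{k+1}-a\|<\|f_k-a\|\}$. Then $f_k\in\mathcal K$ by Claim 3, and $\|f_k(t)-a(t)\|$ decreases to $d(a(t);C(t))$ by Claim 2. The infimum in \eqref{eq:interchange} does not change if it is taken over $\mathcal K$. Dominated convergence therefore gives the inequality $\le$, and the reverse inequality is obvious.
\end{proof}

\section{Equivalence of the Integral and Differential-Measure Formulations}\label{sec:equiv}

We begin with the two notions compared in \cite{GV}. The initial value plays no role in the comparison, so we leave it free.

\begin{definition}\label{def:solutions}
An \emph{admissible trajectory} is a right-continuous selection $x$ of $C$ on $[0,T]$ with bounded variation.
\begin{itemize}
\item[(a)] It is a \emph{solution in the sense of differential measures}, or briefly a \emph{solution}, if $dx=v\,\nu$ for some positive Radon measure $\nu$, with $-v(t)\in N^P(C(t);x(t))$ $\nu$-a.e. Equivalently, $-w(t)\in N^P(C(t);x(t))$ $|dx|$-a.e.
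\item[(b)] It is an \emph{integral solution} (with constant $\rho$) if $dx=v\,\nu$ for some positive Radon measure $\nu$ such that
\begin{equation}\label{eq:Enu}
\E_\nu(x):=\inf_{y\in\mathcal A_\nu}\int\Bigl(\langle v,y-x\rangle+\frac{\|v\|}{2\rho}\|y-x\|^2\Bigr)d\nu\ \ge\ 0.
\end{equation}
Here $\mathcal A_\nu$ is the set of continuous $y\colon[0,T]\to\Hs$ with $y(t)\in C(t)$ $\nu$-a.e., and $\inf\emptyset=+\infty$.
\end{itemize}
\end{definition}

The integral in \eqref{eq:Enu} equals the left-hand side of \eqref{eq:intro}, and $\Sel_\emptyset(C)\subset\mathcal A_\nu$ for every $\nu$. For general closed sets there is no distinguished constant $\rho$, so we let it depend on time.

\begin{definition}
A \emph{weight} is a bounded Borel function $r\colon[0,T]\to\,]0,+\infty[$. For an admissible trajectory $x$, set
\[
\Res_r(x):=\inf_{y\in\Sel_J(C)}\int\Bigl(r\,\langle w,y-x\rangle+\frac12\|y-x\|^2\Bigr)d|dx| .
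\]
We call $x$ \emph{accessible} if it lies in the closure of $\Sel_J(C)$ in $L^2_{|dx|}([0,T];\Hs)$.
\end{definition}

\begin{proposition}\label{prop:access}
Under \Aone\ and \Atwo, an admissible trajectory $x$ is accessible in each of the following cases.
\begin{itemize}
\item[(i)] All jump times of $x$ belong to $J$. This includes every continuous $x$.
\item[(ii)] $J=\emptyset$, and $C(t)$ is connected for a dense set of times.
\item[(iii)] $J=\emptyset$, the values of $C$ are $\rho$-uniformly prox-regular, and $\|x(t)-x(t-)\|<2\rho$ for all $t$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i), $x\in\Sel_J(C)$. In case (ii), apply Theorem~\ref{thm:density} with $a=x$ and $\mu=|dx|$. In case (iii), Lemma~\ref{lem:component} shows that $C_x$ is lsc and satisfies \Aone. Its values are connected, so (ii) applies to $C_x$, whose selections are selections of $C$.
\end{proof}

We can now state the main result.

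\begin{theorem}\label{thm:main}
Assume \Aone\ and \Atwo, and let $x$ be an admissible trajectory.
\begin{itemize}
\item[(a)] If $x$ is accessible, then for every weight $r$, with $a:=x-rw$,
\begin{equation}\label{eq:sandwich}
\frac12\int\bigl(d(a;C)^2-r^2\bigr)\,d|dx|\ \le\ \Res_r(x)\ \le\ \frac12\int\bigl(d(a;C_x)^2-r^2\bigr)\,d|dx|\ \le\ 0 .
\end{equation}
\item[(b)] If $x$ is accessible, then $x$ is a solution if and only if $\Res_r(x)\ge0$ for some weight $r$. If the values of $C$ are $\rho$-uniformly prox-regular with $\rho<\infty$, one may take $r\equiv\rho$.
\item[(c)] If $x$ is not accessible, then $\Res_r(x)>0$ for every weight with $\sup r$ small enough, whether or not $x$ is a solution.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\mu=|dx|$. By Lemma~\ref{lem:component}, $C_x$ is lsc outside a countable set, so the integrands in \eqref{eq:sandwich} are measurable.

(a) By \eqref{eq:square} with $\zeta=-w$,
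\begin{equation}\label{eq:Rsquare}
2\Res_r(x)=\inf_{y\in\Sel_J(C)}\int\|y-a\|^2\,d\mu-\int r^2\,d\mu .
\end{equation}
This gives the first inequality. The last holds because $x(t)\in C_x(t)$, so that $d(a;C_x)\le r$ $\mu$-a.e.

For the middle inequality, take $y_n\in\Sel_J(C)$ converging to $x$ in $L^2_\mu$ and $\mu$-a.e. By Lemma~\ref{lem:component}, $C_{y_n}$ satisfies \Aone\ and \Atwo. Its values are connected, and $y_n\in\Sel_J(C_{y_n})\subset\Sel_J(C)$. Let $B_n=\{t:d(y_n(t);C_x(t))>0\}$. Outside $B_n$ we have $C_{y_n}=C_x$, so Theorem~\ref{thm:density} yields
\[
\inf_{y\in\Sel_J(C)}\int\|y-a\|^2\,d\mu\le\int d(a;C_{y_n})^2\,d\mu\le\int d(a;C_x)^2\,d\mu+\int_{B_n}\|y_n-a\|^2\,d\mu .
\]
Since $C_x(t)$ is a neighborhood of $x(t)$ in $C(t)$, we have $\mathbf 1_{B_n}\to0$ $\mu$-a.e., and hence $\mu(B_n)\to0$. The last integral is at most $2\|y_n-x\|_{L^2_\mu}^2+2(\sup r)^2\mu(B_n)$, which tends to $0$. Together with \eqref{eq:Rsquare}, this proves (a).

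(b) Suppose that $\Res_r(x)\ge0$. The second integral in \eqref{eq:sandwich} then vanishes, and its integrand is nonpositive. So $d(x-rw;C_x)=r$ $\mu$-a.e., which gives
\[
-w(t)\in N^P(C_x(t);x(t))=N^P(C(t);x(t))\qquad\mu\text{-a.e.}
\]
Conversely, let $x$ be a solution. For $\mu$-a.e.\ $t$ there is a least integer $k(t)\ge0$ with
\[
d\bigl(x(t)-2^{-k(t)}w(t);C(t)\bigr)=2^{-k(t)}.
\]
The function $2^{-k(\cdot)}$ is measurable, so it agrees $\mu$-a.e.\ with a weight $r$. For this weight the first integral in \eqref{eq:sandwich} is zero. In the prox-regular case, \eqref{eq:square} and \eqref{eq:prox} show that it is zero for $r\equiv\rho$.

(c) There is $\delta>0$ with $\|y-x\|_{L^2_\mu}\ge\delta$ for all $y\in\Sel_J(C)$. From $r\langle w,y-x\rangle\ge-r^2-\frac14\|y-x\|^2$ we obtain $\Res_r(x)\ge\delta^2/4-(\sup r)^2\var(x)$.
\end{proof}

The following consequence contains \cite[Theorem~4.6]{GV} and settles the question raised there. In particular, it applies to the moving set of \cite[Example~3.3]{GV}, for which $(\mathsf H_3)$ fails.

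\begin{theorem}\label{thm:prox}
Let $\rho\in\,]0,+\infty]$, let $C$ be lsc with $\rho$-uniformly prox-regular values, and let $x$ be an admissible trajectory. Assume one of the following:
\begin{itemize}
\item[(i)] $C(t)$ is connected for a dense set of times;
\item[(ii)] $\|x(t)-x(t-)\|<2\rho$ for all $t$.
\end{itemize}
Then $x$ is an integral solution if and only if it is a solution in the sense of differential measures.
\end{theorem}

\begin{proof}
If $x$ is a solution, the integrand in \eqref{eq:Enu} is nonnegative $\nu$-a.e.\ by \eqref{eq:prox}. For the converse, take $J=\emptyset$. By Propositions~\ref{prop:examples} and~\ref{prop:access}, \Aone\ holds and $x$ is accessible. If $x$ is an integral solution, then \eqref{eq:intro} holds for every $y\in\Sel_\emptyset(C)$. Hence $\Res_r(x)\ge0$ for $r\equiv\min\{\rho,1\}$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

We turn to the sharpness of the remaining hypotheses. In all the counterexamples below, $\nu$ is the sum of $|dx|$ and Lebesgue measure. We first show that the inequality in (ii) must be strict.

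\begin{example}\label{ex:2rho}
Let $\Hs=\R$, $T=2$, $\rho=1$ and $C\equiv\,]-\infty,0]\cup[2,+\infty[$. Put $x(t)=t-1$ for $t<1$ and $x(t)=t+1$ for $t\ge1$. The only jump has length $2\rho$. Since $x$ moves in the interior of $C$, it is not a solution.

Here $w=1$, so the left-hand side of \eqref{eq:intro} is $\frac12\int(|y-x+1|^2-1)\,d|dx|$. The atom at $t=1$ contributes a nonnegative amount. Each $y\in\mathcal A_\nu$ stays in one of the two half-lines. If $y\le0$, the integral is at least $-\frac12+\frac12\int_1^2(t^2-1)\,dt=\frac16$. If $y\ge2$, it is at least $4-\frac12$. Thus $x$ is an integral solution.
\end{example}

This failure is not a peculiarity of the example.

\begin{proposition}\label{prop:necessary}
Let $\rho<\infty$ and $C\equiv S$, where $S$ is $\rho$-uniformly prox-regular and has no isolated points. Then every integral solution is a solution if and only if $S$ is connected.
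\end{proposition}

\begin{proof}
Sufficiency is contained in Theorem~\ref{thm:prox}. Suppose that $A$ and $B$ are distinct components of $S$. For $p,q\in S$ and a component $D$, define
\[
c_D(p,q):=\inf_{z\in D}\Bigl(\langle q-p,z-q\rangle+\frac{\|q-p\|}{2\rho}\|z-q\|^2\Bigr).
\]
Then $c_D(p,p)=0$, and for $p\ne q$,
\[
c_D(p,q)=\frac{\|q-p\|}{2\rho}\bigl(d(a;D)^2-\rho^2\bigr),\qquad a:=q-\rho\frac{q-p}{\|q-p\|}.
\]
In particular, $c_D$ is continuous on $S\times S$. By Lemma~\ref{lem:path}, distinct components are at distance at least $2\rho$. We deduce the following.
\begin{itemize}
\item[(1)] $c_D(p,q)\ge0$ if $q\notin D$, and $c_D(p,q)\le0$ if $q\in D$.
\item[(2)] $c_A+c_B\ge0$, because $d(a;A)+d(a;B)\ge2\rho$.
\item[(3)] $c_D(p,q)<0$ if $p,q\in D$ and $0<\|p-q\|<2\rho$, as the choice $z=p$ shows.
\end{itemize}
Components are relatively open and $S$ has no isolated points. So we can choose $p,p'\in A$ and $q,q'\in B$ with $\|p-p'\|$ and $\|q-q'\|$ in $]0,2\rho[$. For $u\in A$ and an integer $M$, let $x_u$ be a step trajectory that starts at $p$, makes $M$ round trips $p\to u\to p$, and then jumps to $q$ and to $q'$. Let $\Sigma_D(u)$ be the sum of $c_D$ over these steps, and put $\Delta=\Sigma_A-\Sigma_B$.

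By (1) and (3), $\Delta(p)>0$, while $\Delta(p')<0$ if $M$ is large. Since $A$ is connected, $\Delta(u)=0$ for some $u\in A$. Then $\Sigma_A(u)=\Sigma_B(u)\ge0$ by (2), and $\Sigma_D(u)\ge0$ for every other component by (1). Each $y\in\mathcal A_\nu$ stays in a single component $D$, so its integral in \eqref{eq:Enu} is at least $\Sigma_D(u)$. Thus $x_u$ is an integral solution. It is not a solution, since $c_B(q,q')<0$ and \eqref{eq:prox} show that $q-q'\notin N^P(S;q')$.
\end{proof}

Neither \Aone\ nor \Atwo\ can be omitted, even for compact connected values.

\begin{example}
We adapt an example of Michael \cite[Section~6]{Mi1}. Let $T=1$, $C(1)=\{0\}\times[-1,1]$ and
\[
C(t)=\Bigl\{(1/\tau,\sin\tau):\frac{\pi}{1-t}\le\tau\le\frac{4\pi}{1-t}\Bigr\}\subset\R^2\qquad(t<1).
\]
This map is Hausdorff continuous and its values are smooth arcs. Along a continuous selection, $\tau$ would tend continuously to infinity as $t\uparrow1$, and $\sin\tau$ would have no limit. Hence $\mathcal A_\nu=\emptyset$, and every admissible trajectory is an integral solution, for every $\rho$.

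Put $k(t)=\lfloor1/(1-t)\rfloor+1$, $x(t)=(1/(\pi k(t)),0)$ for $t<1$, and $x(1)=(0,0)$. This trajectory is admissible. Its jumps are horizontal and end at interior points of the arcs, where the tangent is not vertical. So $x$ is not a solution.
\end{example}

\begin{example}\label{ex:lsc}
Let $T=2$ and $\rho=1$, with $C(t)=\{0\}$ for $t<1$ and $C(t)=[0,3]$ for $t\ge1$. The trajectory $x=3\cdot\mathbf 1_{[1,2]}$ is not a solution. But every $y\in\mathcal A_\nu$ has $y(1)=0$, so $\E_\nu(x)=3(-3+\frac92)>0$.
\end{example}

\begin{remark}
Example~\ref{ex:lsc} shows that continuous test functions are insufficient even for right-continuous convex moving sets of bounded variation. This is the purpose of $J$. Any map of bounded variation in the Hausdorff distance is continuous outside a countable set. If $J$ contains this set and the jump times of $x$, then Theorem~\ref{thm:main}(b) applies under \Aone\ alone, by Proposition~\ref{prop:access}(i).
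\end{remark}

\section{An Explicit Br\'ezis--Ekeland--Nayroles-Type Principle}\label{sec:BEN}

Under $(\mathsf H_1)$--$(\mathsf H_3)$, the residual $\E_\nu$ is nonpositive and vanishes exactly at solutions \cite[Sections~4 and~5]{GV}. We now find its value, under weaker hypotheses. For $\rho<\infty$ and an admissible trajectory $x$, put
\[
g_x(t):=\frac1{2\rho}\Bigl(\rho^2-d\bigl(x(t)-\rho w(t);C(t)\bigr)^2\Bigr).
\]
For $|dx|$-a.e.\ $t$ we have $g_x(t)\ge0$ and, by \eqref{eq:square},
\begin{equation}\label{eq:gap}
\langle w(t),z-x(t)\rangle+\frac1{2\rho}\|z-x(t)\|^2\ge-g_x(t)\qquad\text{for all }z\in C(t).
\end{equation}

\begin{theorem}\label{thm:BEN}
Under the hypotheses of Theorem~\ref{thm:prox}, with $\rho<\infty$, every positive Radon measure $\nu$ with $dx\ll\nu$ satisfies
\[
\E_\nu(x)=-\int g_x\,d|dx| .
\]
Thus $\E(x):=\E_\nu(x)$ does not depend on $\nu$, is nonpositive, and vanishes if and only if $x$ is a solution.
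\end{theorem}

\begin{proof}
Integrating \eqref{eq:gap} gives $\E_\nu(x)\ge-\int g_x\,d|dx|$. For the reverse inequality, let $J=\emptyset$ and $a=x-\rho w$. A point of $C(t)\cap\B_\rho(a(t))$ is at distance less than $2\rho$ from $x(t)$, so it belongs to $C_x(t)$ by Lemma~\ref{lem:path}. Since $d(a;C_x)\le\rho$, it follows that $d(a;C_x)=d(a;C)$ $|dx|$-a.e. By \eqref{eq:sandwich},
\[
\E_\nu(x)\le\rho^{-1}\Res_\rho(x)=-\int g_x\,d|dx| .
\]
The last assertion follows from Theorem~\ref{thm:prox}.
\end{proof}

Without prox-regularity, the sweeping process is usually posed with a larger normal cone. Its solutions are detected by constant weights tending to zero.

\begin{theorem}\label{thm:asymptotic}
Assume \Aone\ and \Atwo, and let $x$ be an accessible admissible trajectory. Each of the following assertions implies the next.
\begin{itemize}
\item[(i)] $-w(t)\in N^F(C(t);x(t))$ for $|dx|$-a.e.\ $t$.
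\item[(ii)] $\Res_r(x)=o(r^2)$ as the constant $r$ tends to $0$.
\item[(iii)] $-w(t)\in N^L(C(t);x(t))$ for $|dx|$-a.e.\ $t$.
\end{itemize}
They are equivalent whenever $N^L\subset N^F$ for the sets $C(t)$, in particular for equi-uniformly subsmooth values.
\end{theorem}

\begin{proof}
Under (i), Lemma~\ref{lem:cones}(a) and dominated convergence show that the first integral in \eqref{eq:sandwich} is $o(r^2)$. Since $\Res_r(x)\le0$, (ii) follows.

Under (ii), \eqref{eq:sandwich} shows that the nonnegative functions $1-d(x-rw;C_x)^2/r^2$ tend to $0$ in $L^1_{|dx|}$. They therefore tend to $0$ almost everywhere along some sequence $r_n\downarrow0$. Lemma~\ref{lem:cones}(b) gives $-w(t)\in N^L(C_x(t);x(t))=N^L(C(t);x(t))$ almost everywhere.
\end{proof}

\section{Error Estimates and Stability via the Residual}\label{sec:stab}

In this section $C$ is lsc with $\rho$-uniformly prox-regular values, $\rho<\infty$, and $\kappa\in[0,1[$. Let $\mathcal T_\kappa$ be the set of admissible trajectories whose jumps have length at most $\kappa\rho$. Theorem~\ref{thm:BEN} applies to all of them, with no connectedness assumption. It allows us to insert the residual into the usual uniqueness argument based on hypomonotonicity and Gronwall's lemma (cf.\ \cite{ET}).

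\begin{theorem}\label{thm:error}
For all $x_1,x_2\in\mathcal T_\kappa$,
\[
\|x_1-x_2\|_\infty^2\le\Bigl(\|x_1(0)-x_2(0)\|^2+\frac{2\bigl(|\E(x_1)|+|\E(x_2)|\bigr)}{1-\kappa}\Bigr)\exp\Bigl(\frac{\var(x_1)+\var(x_2)}{(1-\kappa)^2\rho}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\nu=|dx_1|+|dx_2|$ and $dx_i=v_i\,\nu$, so that $\|v_1\|+\|v_2\|=1$ $\nu$-a.e. Put
\[
e=x_1-x_2,\qquad\phi=\|e\|^2,\qquad g=\|v_1\|g_{x_1}+\|v_2\|g_{x_2},\qquad K=\frac1{(1-\kappa)^2\rho}.
\]
By Theorem~\ref{thm:BEN}, $\int g\,d\nu=|\E(x_1)|+|\E(x_2)|$. Apply \eqref{eq:gap} to $x_1$ with $z=x_2(t)$ and to $x_2$ with $z=x_1(t)$. Multiplying by $\|v_1\|$ and $\|v_2\|$ respectively and adding, we find
\begin{equation}\label{eq:hypo}
\langle v_1-v_2,e\rangle\le g+\frac{\phi}{2\rho}\qquad\nu\text{-a.e.}
\end{equation}
We claim that
\begin{equation}\label{eq:dphi}
\frac{d\phi}{d\nu}(t)\le\frac{2g(t)}{1-\kappa}+K\phi(t-)\qquad\nu\text{-a.e.}
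\end{equation}
Outside the atoms of $\nu$, the function $e$ is continuous and $d\phi/d\nu=2\langle v_1-v_2,e\rangle$, so \eqref{eq:dphi} follows from \eqref{eq:hypo}. Let $t$ be an atom of mass $m$, and put $\theta=m/(2\rho)\le\kappa$. Multiplying \eqref{eq:hypo} by $m$ gives
\[
(1-\theta)\phi(t)\le\langle e(t-),e(t)\rangle+mg(t)\le\frac{1-\theta}2\phi(t)+\frac{\phi(t-)}{2(1-\theta)}+mg(t).
\]
Hence $\phi(t)\le(1-\theta)^{-2}\phi(t-)+2mg(t)/(1-\theta)$. Since $(1-\theta)^{-2}-1\le2\theta(1-\kappa)^{-2}=Km$, \eqref{eq:dphi} holds at $t$ as well.

With $c=\phi(0)+\frac2{1-\kappa}\int g\,d\nu$, we obtain $\phi(t)\le c+K\int_{]0,t]}\phi(s-)\,d\nu(s)$. Iterate this inequality. Since $\phi$ is bounded and the set $\{s_n<\dots<s_1\}$ has $\nu^{\otimes n}$-measure at most $\nu([0,T])^n/n!$, we conclude that $\phi\le c\exp(K\nu([0,T]))$.
\end{proof}

\begin{remark}
The power of the residual is optimal, and so is the factor $2$ when $\kappa=0$. Indeed, take $C\equiv[0,+\infty[$, $x_2\equiv0$ and $x_1(t)=\eps t/T$ with $\eps\le\rho$. Then $|\E(x_1)|=\eps^2/2-\eps^3/(6\rho)$, and the ratio of the two sides tends to $1$ as $\eps\to0$.

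No such estimate holds for $\kappa=1$. If $C(t)=\R$ for $t<T/2$ and $C(t)=\R\,\setminus\,]-\rho,\rho[$ for $t\ge T/2$, a solution starting at $0$ may jump to either $\rho$ or $-\rho$.
\end{remark}

The stability theorem of \cite[Section~6]{GV} allows the moving set to be perturbed. It assumes uniform convergence of the trajectories, an $L^p$ bound on their densities with respect to a common measure, and convergence of $|dx_n|$ to $|dx|$. For a fixed moving set and trajectories in $\mathcal T_\kappa$, a bound on the variation replaces all three assumptions.

\begin{theorem}\label{thm:convergence}
Let $x_n\in\mathcal T_\kappa$ satisfy $x_n(0)=x_0$, $\var(x_n)\le V$ and $\E(x_n)\to0$. Then there is a unique solution $x\in\mathcal T_\kappa$ with $x(0)=x_0$, and
\[
\|x_n-x\|_\infty^2\le\frac{2}{1-\kappa}\exp\Bigl(\frac{2V}{(1-\kappa)^2\rho}\Bigr)\,|\E(x_n)| .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:error}, $(x_n)$ is uniformly Cauchy. Its limit $x$ belongs to $\mathcal T_\kappa$ and has $\var(x)\le V$. It suffices to show that $x$ is a solution, since uniqueness and the estimate then follow from Theorem~\ref{thm:error}.

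Along a subsequence, $|dx_n|$ converges weakly$^*$ to a positive measure $\lambda$. For every closed interval $I$ we have $dx_n(I)\to dx(I)$ and $\limsup_n|dx_n|(I)\le\lambda(I)$. By right-continuity, $\|x(t)-x(s)\|\le\lambda(]s,t])$ for $s<t$. Hence $|dx|\le\lambda$, and we can write $dx=v\,\lambda$.

Put $I_h=\{t\}$ if $t$ is an atom of $\lambda$, and $I_h=[t-h,t+h]\cap[0,T]$ otherwise. For $\lambda$-a.e.\ $t$ we have $dx(I_h)/\lambda(I_h)\to v(t)$ as $h\downarrow0$. Fix such a $t$, let $z\in C(t)$, and put $p=z-x(t)$. Since $C$ is lsc and $x$ is continuous outside the atoms of $\lambda$,
\[
\eta_h:=h+\sup_{s\in I_h}\bigl(d(z;C(s))+\|x(s)-x(t)\|\bigr)\longrightarrow0\qquad\text{as }h\downarrow0 .
\]
For fixed $h$, all large $n$ and all $s\in I_h$, there is $z_s\in C(s)$ with $\|z_s-x_n(s)-p\|\le\eta_h$. Write $dx_n=w_n|dx_n|$ and $b_h=\eta_h+(\|p\|+\eta_h)^2/(2\rho)$. Then \eqref{eq:gap} gives $\langle w_n,p\rangle+b_h\ge-g_{x_n}$ $|dx_n|$-a.e.\ on $I_h$. Integrating and using Theorem~\ref{thm:BEN}, we get
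\[
\langle dx_n(I_h),p\rangle+b_h\,|dx_n|(I_h)\ge\E(x_n).
\]
Let $n\to\infty$, divide by $\lambda(I_h)$, and let $h\downarrow0$. This yields $\langle v(t),z-x(t)\rangle+\frac1{2\rho}\|z-x(t)\|^2\ge0$. As $z\in C(t)$ was arbitrary, $-v(t)\in N^P(C(t);x(t))$.
\end{proof}

\section*{Concluding remarks}

The passage from the integral inequality to the differential inclusion depends on the topology of the moving set. It requires neither a uniform bound on extensions nor a bound on curvature, because a transition between two selections can be made as short as desired while remaining bounded. Prox-regularity serves to fix the weight, to provide the threshold $2\rho$, and to turn the residual into an error bound.

Two questions are not addressed here. We have shown that \Aone\ cannot be omitted, but we do not claim that it is necessary. It would also be useful to extend Theorem~\ref{thm:error} to trajectories that satisfy the constraint only approximately, as those produced by numerical schemes do.

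\begin{thebibliography}{99}

\bibitem{ADT} D.~Aussel, A.~Daniilidis, and L.~Thibault. Subsmooth sets: functional characterizations and related concepts. \emph{Trans. Amer. Math. Soc.}, 357:1275--1301, 2005.

\bibitem{BV} G.~Bouchitt\'e and M.~Valadier. Integral representation of convex functionals on a space of measures. \emph{J. Funct. Anal.}, 80:398--420, 1988.

\bibitem{BE} H.~Br\'ezis and I.~Ekeland. Un principe variationnel associ\'e \`a certaines \'equations paraboliques. Le cas ind\'ependant du temps. \emph{C. R. Acad. Sci. Paris S\'er. A}, 282:971--974, 1976.

\bibitem{CLSW} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski. \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem{ET} J.~F. Edmond and L.~Thibault. BV solutions of nonconvex sweeping process differential inclusion with perturbation. \emph{J. Differential Equations}, 226:135--179, 2006.

\bibitem{En} R.~Engelking. \emph{Dimension Theory}. North-Holland, 1978.

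\bibitem{GPV} J.~G. Garrido, P.~P\'erez-Aros, and E.~Vilches. Integral functionals on nonseparable Banach spaces with applications. \emph{Appl. Math. Optim.}, 87, 2023. arXiv:2208.00507.

\bibitem{GV} J.~G. Garrido and E.~Vilches. Integral formulations and a Br\'ezis-Ekeland-Nayroles-type principle for prox-regular sweeping processes. arXiv:2603.05376, 2026.

\bibitem{HU} F.~Hiai and H.~Umegaki. Integrals, conditional expectations, and martingales of multivalued functions. \emph{J. Multivariate Anal.}, 7:149--182, 1977.

\bibitem{KMR} P.~Krej\v c\'i, G.~A. Monteiro, and V.~Recupero. Non-convex sweeping processes in the space of regulated functions. \emph{Commun. Pure Appl. Anal.}, 21, 2022. arXiv:2005.08615.

\bibitem{Mi1} E.~Michael. Continuous selections. I. \emph{Ann. of Math. (2)}, 63:361--382, 1956.

\bibitem{Mi2} E.~Michael. Continuous selections. II. \emph{Ann. of Math. (2)}, 64:562--580, 1956.

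\bibitem{MM} M.~D.~P. Monteiro Marques. \emph{Differential Inclusions in Nonsmooth Mechanical Problems: Shocks and Dry Friction}. Birkh\"auser, 1993.

\bibitem{Mo} J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations}, 26:347--374, 1977.

\bibitem{MV} J.-J. Moreau and M.~Valadier. A chain rule involving vector functions of bounded variation. \emph{J. Funct. Anal.}, 74:333--345, 1987.

\bibitem{Na} B.~Nayroles. Deux th\'eor\`emes de minimum pour certains syst\`emes dissipatifs. \emph{C. R. Acad. Sci. Paris S\'er. A}, 282:1035--1038, 1976.

\bibitem{Pe} A.-P. Perkki\"o. Conjugates of integral functionals on continuous functions. arXiv:1701.03745, 2017.

\bibitem{PT} A.-P. Perkki\"o and E.~Trevi\~no-Aguilar. Michael selections and Castaing representations with c\`adl\`ag functions. arXiv:2204.04632, 2022.

\bibitem{PRT} R.~A. Poliquin, R.~T. Rockafellar, and L.~Thibault. Local differentiability of distance functions. \emph{Trans. Amer. Math. Soc.}, 352:5231--5249, 2000.

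\bibitem{RS} V.~Recupero and F.~Stra. Excess-continuous prox-regular sweeping processes. arXiv:2507.21646, 2025.

\bibitem{Ro} R.~T. Rockafellar. Integrals which are convex functionals, II. \emph{Pacific J. Math.}, 39:439--469, 1971.

\end{thebibliography}

\end{document}
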